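# Influence maximization with vulnerable nodes in undirected networks: A square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Loukides, Pissis and Chan score a set of seeds by the additively smoothed ratio (*ASR*) between its expected influence on non-vulnerable users and on vulnerable users. Seeds that reach the same vulnerable users share the harm they cause, so a seed-set can have a better ratio than each of its members. We ask how much better. For the unsmoothed ratio in directed networks, $k$ seeds can gain a factor $k$. We prove that in undirected networks, that is, under independent cascades with symmetric probabilities, the largest possible gain lies between $\sqrt k/2$ and $\frac{\mathrm e}{\mathrm e-1}(\sqrt k/2+1)$. The proof is based on a thinning theorem for seed-sets, which uses the recently proved Kozma–Nitzan inequality. For undirected networks with $n$ non-vulnerable users and a fixed smoothing constant, we obtain a randomized polynomial-time algorithm that approximates the maximum *ASR* within a factor $\min\{2\sqrt k+4,\ O((n/k)\log n)\}$. Under the Hypergraph Dense versus Random conjecture, a factor $k^{1/4-\varepsilon}$ is unattainable in undirected networks, and a factor $k^{1-\varepsilon}$ is unattainable in directed ones.

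*Keywords:* Influence maximization, vulnerable nodes, undirected networks, percolation

## 1. Introduction

A viral marketing campaign recruits a few users (*seeds*) and lets a behavior spread from them through a social network [2]. The behavior may harm some of the users it reaches. Chen et al. [1] call these users *vulnerable*. They propose to choose at most $k$ seeds so as to maximize a smoothed ratio, *ASR*, between the expected numbers of non-vulnerable and vulnerable users influenced.

The known worst-case guarantees for this problem are weak. The approximation factor stated in [1] can grow linearly with the number of vulnerable users, and choosing the best single seed gives a factor $k$. Without a limit on the number of seeds, methods for general ratios of submodular functions give $O(\sqrt n\log n)$, where $n$ is the number of candidate seeds [3].

The difficulty comes from overlap. A vulnerable user who is reached by many seeds is counted once, so individually poor seeds can form an excellent set. This raises a basic question: *by how much can the ratio of $k$ seeds exceed the ratio of the best one among them?*

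With one-way influence the answer is $k$. With mutual influence, seeds that reach the same user also tend to reach each other, which improves their individual ratios. We show that this effect reduces the answer to $\Theta(\sqrt k)$.

**Contribution.** Our results concern the independent cascade model with symmetric edge probabilities. The graph, the probabilities and the vulnerable nodes are otherwise arbitrary.

*(1) A thinning theorem.* Every set $S$ of $k$ seeds has a random subset with two properties at each node $v$. The subset activates $v$ with an $\Omega(1/\sqrt k)$ fraction of the probability that $S$ does. The expected *number* of its members that reach $v$ is at most the *probability* that $S$ reaches $v$ (Theorem 2).

*(2) The advantage over a single seed.* The unsmoothed ratio of $k$ seeds is at most $\frac{\mathrm e}{\mathrm e-1}(\sqrt k/2+1)$ times that of the best one among them. A star attains $\sqrt k/2$ (Theorem 3).

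*(3) An approximation algorithm.* We approximate the maximum *ASR* within a factor $\min\{2\sqrt k+4,\ O((n/k)\log n)\}$, with high probability and in polynomial time for a fixed smoothing constant (Theorem 4). The factor is $O((n\log n)^{1/3})$ for every $k$, and it is $O(\log n)$ when the number of seeds is unrestricted.

*(4) Conditional hardness.* Under the Hypergraph Dense versus Random conjecture [9], the factor cannot be improved to $k^{1/4-\varepsilon}$ (Theorem 5). The same conjecture excludes $k^{1-\varepsilon}$ in directed networks, so under it the symmetry assumption in (3) cannot be dropped.

**Paper organization.** Section 2 collects the tools and Section 3 defines the problem. Section 4 proves the thinning theorem, and Section 5 applies it to single seeds. Sections 6 and 7 give the algorithm and the hardness results. Section 8 reviews related work, and Section 9 lists what remains open.

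## 2. Preliminaries

### 2.1. Independent cascades in undirected networks

The nodes of a graph $G=(V,E)$ are partitioned into non-vulnerable nodes $\mathcal N$ and vulnerable nodes $\mathcal V$. We put $n=|\mathcal N|$. In the independent cascade model [2], the seeds start active. Each newly active node $u$ gets one attempt to activate each inactive out-neighbor $v$, and succeeds independently with probability $p(u,v)$.

Let $P_S(v)$ be the probability that the seed-set $S$ activates $v$. The *spreads*
$$\sigma_{\mathcal N}(S)=\sum_{v\in\mathcal N}P_S(v),\qquad \sigma_{\mathcal V}(S)=\sum_{v\in\mathcal V}P_S(v)$$
are monotone submodular functions of $S$ [2]. We write $u$ for the singleton $\{u\}$.

A network is *undirected* if $p(u,v)=p(v,u)$ for all $u,v$. In this case, declare each undirected edge *live* independently with its probability. The connected components of the live graph are its *clusters*, and $C_v$ is the cluster of $v$. We write $v\leftrightarrow S$ if $C_v$ meets $S$. A cascade tries each edge at most once, and in only one direction, so $P_S(v)=\Pr[v\leftrightarrow S]$.

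For node weights $y$, let $y(C)=\sum_{u\in C}y_u$. If $y\in[0,1]^V$, then $R(y)$ is the random set that contains each $u$ with probability $y_u$, independently of the other nodes and of the edges. A sum $\sum_C$ ranges over clusters. We use $z_+=\max\{z,0\}$ and $H_n=\sum_{j=1}^n 1/j$.

### 2.2. Percolation inequalities

**Harris inequality [10].** Two decreasing functions of the set of live edges have non-negative covariance.

**Kozma–Nitzan inequality.** The following statement is Conjecture 1 of Kozma and Nitzan [4]. It was proved in 2026, first by AI systems; see [5] and the proofs and accounts in [6–8].

**Theorem 1 ([4–8]).** *In a finite undirected graph with independent edges of arbitrary probabilities, all nodes $v,b$ and every non-empty node set $A$ satisfy*
$$\Pr[v\leftrightarrow b]\ \ge\ \Pr[v\leftrightarrow A]\cdot\min_{a\in A}\Pr[a\leftrightarrow b].$$

We use it in the following form. For every $y\in[0,1]^V$,
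$$\mathbb E[P_{R(y)}(v)]\ \ge\ P_A(v)\cdot\min_{a\in A}\mathbb E[P_{R(y)}(a)].\tag{1}$$
To derive (1), add a node $b$ and join it to each $u$ by an edge of probability $y_u$. Then $\Pr[w\leftrightarrow b]=\mathbb E[P_{R(y)}(w)]$ for every original node $w$, and the new edges cannot decrease $\Pr[v\leftrightarrow A]$. Vectors $y\in\{0,1\}^V$ give (1) for deterministic seed-sets.

### 2.3. Algorithms for submodular functions

**Distorted Greedy [11].** Let $g$ be monotone submodular with $g(\varnothing)=0$, and let $\ell$ be non-negative and modular. With $O(nk)$ evaluations, this algorithm finds a set $T$ of size at most $k$ such that
$$g(T)-\ell(T)\ \ge\ (1-1/\mathrm e)\,g(O)-\ell(O)\qquad\text{for every } O \text{ with } |O|\le k.\tag{2}$$

We need (2) for every $O$, so we recall the argument of [11]. Let $w_i=(1-1/k)^{k-i}$ and $T_0=\varnothing$. Step $i$ adds an element $u$ maximizing $w_i\,(g(T_{i-1}\cup u)-g(T_{i-1}))-\ell(u)$, provided this gain is positive. By submodularity, the gain of the step is at least $\frac1k[w_i(g(O)-g(T_{i-1}))-\ell(O)]$. Since $w_i-w_{i-1}=w_i/k$, the potential $w_ig(T_i)-\ell(T_i)$ rises by at least $\frac1k[w_ig(O)-\ell(O)]$. Summing over $i=1,\dots,k$ gives (2).

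**Submodular minimization [12].** A submodular function can be minimized exactly over all subsets in polynomial time.

## 3. Measures and problem definition

For a constant $c>0$, the additively smoothed ratio of [1] is
$$ASR(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sigma_{\mathcal V}(S)+c}.$$

**Problem 1 (*ASR*-MAX [1]).** *Given $G$, $\mathcal N$, $\mathcal V$, $c$ and an integer $1\le k\le n$, maximize $ASR(S,c)$ over all $S\subseteq\mathcal N$ with $|S|\le k$.*

Let $S^*$ be an optimal solution and $\mathrm{OPT}=ASR(S^*,c)$. A *$\varphi$-approximation* returns a feasible set of value at least $\mathrm{OPT}/\varphi$.

We use two lower bounds on *ASR*. The first has a modular denominator, and the second has a modular numerator:
$$ASR^{\mathbf D}(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sum_{u\in S}\sigma_{\mathcal V}(u)+c},\qquad ASR^{\mathbf N}(S,c)=\frac{|S|+c}{\sigma_{\mathcal V}(S)+c}.$$
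The function $ASR^{\mathbf D}$ ignores all overlap on vulnerable nodes. It is the lower bound used in the first iteration of the *ISS* heuristic of [1], which builds on the modular bounds of [13].

**Example 1.** Take an undirected star with a vulnerable center, $k$ non-vulnerable leaves, and all probabilities equal to $1/\sqrt k$. The set $S$ of all leaves has $\sigma_{\mathcal N}(S)=k$ and $\sigma_{\mathcal V}(S)\le1$. A leaf $u$ has $\sigma_{\mathcal V}(u)=1/\sqrt k$ and $\sigma_{\mathcal N}(u)=1+(k-1)/k<2$.

For $c=1$, we have $\mathrm{OPT}\ge k/2$. Every set of $j$ leaves has $ASR^{\mathbf D}\le(2j+1)/(j/\sqrt k+1)\le2\sqrt k$. Thus the maximum of $ASR^{\mathbf D}$ is at most $(4/\sqrt k)\,\mathrm{OPT}$. □

The next sections show that, up to constant factors, no undirected network is worse than this star.

## 4. Thinning a seed-set

In this section, $G$ is undirected and may have parallel edges, and $S$ is a non-empty set of nodes. We first bound the weight of the seeds that reach a given node. We then choose the weights.

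### 4.1. The overlap at one node

For $v\notin S$, a *branch* at $v$ is a cluster of $G-v$ that meets $S$ and is joined to $v$ by a live edge.

**Lemma 1.** *If $K$ is the number of branches at $v\notin S$, then $1-P_S(v)\le\exp(-\mathbb E[K])$.*

**Proof.** Let $f_1,\dots,f_d$ be the edges at $v$, where $f_i=vx_i$ has probability $p_i$. For $1\le i\le d+1$, let $D_i$ be the union of the clusters in $G-v$ of those $x_j$ with $j<i$ and $f_j$ live. Let $F_i$ be the event that $f_i$ is live, $x_i\notin D_i$, and $x_i\leftrightarrow S$ in $G-v-D_i$. Counting each branch at its first live edge gives $K=\sum_i\mathbf 1_{F_i}$.

The event $D_i=D$ depends only on $f_1,\dots,f_{i-1}$ and on the edges of $G-v$ that have an endpoint in $D$. Hence $\Pr[F_i\mid D_i]=g_i(D_i)$, where
$$g_i(D)=p_i\cdot\Pr[x_i\leftrightarrow S\text{ in }G-v-D],$$
with $g_i(D)=0$ if $x_i\in D$. The function $g_i$ decreases with $D$, and $D_i$ grows with the set of live edges. So $g_i(D_i)$ is a decreasing function of the live edges.

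The event $Z_i=\{D_i\cap S=\varnothing\}$ is also decreasing. By the Harris inequality,
$$\Pr[F_i\cap Z_i]=\mathbb E[g_i(D_i)\mathbf 1_{Z_i}]\ge\Pr[F_i]\Pr[Z_i].$$
Finally, $Z_1$ always holds, $Z_{i+1}=Z_i\setminus F_i$, and $Z_{d+1}$ is the complement of $\{v\leftrightarrow S\}$. Therefore $1-P_S(v)\le\prod_i(1-\Pr[F_i])\le\exp(-\mathbb E[K])$. □

The next lemma bounds the weight of $C_v$ conditioned on $v\leftrightarrow S$, however unlikely that event is. It is a weighted relative of Hutchcroft's universal tightness theorem [14]; see Section 8.

**Lemma 2.** *Let $y\ge0$ be node weights that vanish outside $S$, let $a\ge0$, and define*
$$\Phi(G)=a+\mathbb E\Big[\sum_C(y(C)-a)_+\Big].$$
*Then every node $v$ satisfies*
$$\mathbb E[y(C_v)]\ \le\ \frac{\mathrm e}{\mathrm e-1}\,\Phi(G)\,P_S(v).$$

**Proof.** Write $m=\mathbb E[y(C_v)]$, $h=P_S(v)$ and $h_0=1-1/\mathrm e$. Since $y(C_v)\le a+(y(C_v)-a)_+$, we always have $m\le\Phi(G)$. This settles the case $h\ge h_0$.

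The function $z\mapsto(z-a)_+$ is non-decreasing and superadditive on $[0,\infty)$. Hence deleting a node cannot increase $\Phi$, and it suffices to prove
$$m\le\Phi(G-v)\,h/h_0\qquad\text{whenever }h\le h_0.\tag{3}$$
Here $v\notin S$, because $h<1$, and so $y_v=0$.

*The case $h=h_0$.* Lemma 1 gives $\mathbb E[K]\le1$. All the weight of $C_v$ lies in the branches at $v$, so
$$y(C_v)\le aK+\sum_{C\text{ cluster of }G-v}(y(C)-a)_+ .$$
Taking expectations gives (3).

*The general case.* We use induction on the number of edges. If $v$ has no incident edge, then $m=0$. Otherwise, take an edge $f=vx$ of probability $p$, and replace $p$ by a variable $q$. Both $m(q)$ and $h(q)$ are affine, $h(q)$ is non-decreasing, and $\Phi(G-v)$ does not depend on $q$.

Let $q_1$ be the largest $q\in[p,1]$ with $h(q)\le h_0$. Both sides of (3) are affine in $q$, so it suffices to check (3) at $q=0$ and at $q=q_1$.

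- At $q=0$, delete $f$ and apply the induction hypothesis.
- If $h(q_1)=h_0$, then (3) holds at $q_1$ by the case above.
- Otherwise $q_1=1$ and $h(1)<h_0$, so $x\notin S$ and $y_x=0$. Contract $f$ into $v$ and discard loops. This preserves $m(1)$ and $h(1)$ and reduces the number of edges. The induction hypothesis gives (3) with $\Phi(G-v-x)$, which is at most $\Phi(G-v)$. □

### 4.2. Equilibrium probabilities

We keep each seed with a probability just large enough that every member of $S$ is activated with probability at least $\theta$. This imitates the equilibrium measure of potential theory.

**Lemma 3.** *For every $\theta\in(0,1)$ there is a vector $y\in[0,\theta]^V$, vanishing outside $S$, such that $\mathbb E[P_{R(y)}(s)]\ge\theta$ for all $s\in S$, with equality whenever $y_s>0$.*

**Proof.** Over vectors $x\ge0$ that vanish outside $S$, minimize
$$F(x)=(1-\theta)\,x(S)+\mathbb E\Big[\sum_C\mathrm e^{-x(C)}\Big].$$
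A minimizer exists, because $F$ is continuous and $F(x)\ge(1-\theta)x(S)$. Put $y_u=1-\mathrm e^{-x_u}$. A set $C$ misses $R(y)$ with probability $\mathrm e^{-x(C)}$, so
$$\frac{\partial F}{\partial x_s}=1-\theta-\mathbb E[\mathrm e^{-x(C_s)}]=\mathbb E[P_{R(y)}(s)]-\theta .$$
At a minimizer this derivative is non-negative, and it is zero if $x_s>0$. In the latter case, $y_s\le\mathbb E[P_{R(y)}(s)]=\theta$. □

### 4.3. The thinning theorem

**Theorem 2.** *Let $G$ be undirected, let $1\le|S|\le k$, and let $\theta\in(0,1)$. Put*
$$\eta=\frac{k\theta^2}{4(1-\theta)},\qquad\gamma(\theta)=\frac{\mathrm e}{\mathrm e-1}\big(\theta+\sqrt\eta+\eta\big).$$
*There is a random subset $R\subseteq S$ such that, for every node $v$,*
$$\mathbb E[P_R(v)]\ge\theta\,P_S(v)\qquad\text{and}\qquad\mathbb E\Big[\sum_{u\in R}P_u(v)\Big]\le\gamma(\theta)\,P_S(v).\tag{4}$$
*Moreover, $\gamma(\theta_k)\le1$ for $\theta_k=\dfrac{5}{6(\sqrt k+2)}$.*

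**Proof.** Take $y$ from Lemma 3 and let $R=R(y)$. The first inequality in (4) follows from (1) with $A=S$.

The left side of the second inequality equals $\sum_uy_u\Pr[u\leftrightarrow v]=\mathbb E[y(C_v)]$. By Lemma 2, it remains to find $a\ge 0$ with $\Phi(G)\le\theta+\sqrt\eta+\eta$.

Let $q_s$ be the probability that $C_s\setminus\{s\}$ meets $R$. If $y_s>0$, the equality in Lemma 3 reads $\theta=y_s+(1-y_s)q_s$. Hence
$$y_sq_s=\frac{y_s(\theta-y_s)}{1-y_s}\le\frac{\theta^2}{4(1-\theta)},\qquad\text{and so}\qquad\sum_{s\in S}y_sq_s\le\eta .$$

For a cluster $C$, put $z_C=(y(C)-\theta)_+$. Every $s\in C$ has $y(C\setminus\{s\})\ge z_C$. Given the live edges, $C\setminus\{s\}$ therefore meets $R$ with probability at least $1-\mathrm e^{-z_C}\ge z_C/(1+z_C)$. Grouping the seeds by cluster gives
$$\eta\ \ge\ \mathbb E\Big[\sum_Cy(C)\frac{z_C}{1+z_C}\Big]\ \ge\ \mathbb E\Big[\sum_C\frac{z_C^2}{1+z_C}\Big].\tag{5}$$

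For $b>0$ and $z\ge0$, we have $(z-b)(1+z)\le z^2+(z-b)\le z^2+z^2/(4b)$. Thus
$$(z-b)_+\le\Big(1+\frac1{4b}\Big)\frac{z^2}{1+z}.$$
Choose $b=\sqrt\eta/2$ and $a=\theta+b$. Then $(y(C)-a)_+=(z_C-b)_+$, and (5) yields
$$\Phi(G)\le\theta+b+\Big(1+\frac1{4b}\Big)\eta=\theta+\sqrt\eta+\eta .$$

For the last assertion, put $r=\sqrt k$ and first take $\theta=1/(r+2)$. Then $\eta=r^2/(4(r+1)(r+2))$, so
$$\sqrt\eta\le\frac r{2(r+1)}\le\frac{1-\theta}2,\qquad\eta\le\frac r{4(r+2)}=\frac{1-2\theta}4 .$$
Hence $\theta+\sqrt\eta+\eta\le3/4$. The quotient $\gamma(\theta)/\theta$ increases with $\theta$, so $\gamma(\theta_k)\le\frac56\cdot\frac34\cdot\frac{\mathrm e}{\mathrm e-1}<1$. □

The distribution of $R$ depends only on $G$, $S$ and $\theta$. It does not depend on which nodes are vulnerable.

## 5. Seed-sets versus single seeds

We now answer the question of the introduction. We state the answer for the inverse ratio, which is defined for every non-empty $S\subseteq\mathcal N$.

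**Theorem 3.** *In an undirected network, every $S\subseteq\mathcal N$ with $1\le|S|\le k$ contains a node $u$ such that*
$$\frac{\sigma_{\mathcal V}(u)}{\sigma_{\mathcal N}(u)}\ \le\ \frac{\mathrm e}{\mathrm e-1}\Big(\frac{\sqrt k}2+1\Big)\cdot\frac{\sigma_{\mathcal V}(S)}{\sigma_{\mathcal N}(S)} .$$
*For no $k$ can the factor be replaced by $\sqrt k/2$. In directed networks, the best possible factor is $k$.*

**Proof.** Fix $\theta$ and take $R$ from Theorem 2. Summing (4) over nodes and using subadditivity gives
$$\mathbb E\Big[\sum_{u\in R}\sigma_{\mathcal N}(u)\Big]\ge\mathbb E[\sigma_{\mathcal N}(R)]\ge\theta\,\sigma_{\mathcal N}(S),\qquad\mathbb E\Big[\sum_{u\in R}\sigma_{\mathcal V}(u)\Big]\le\gamma(\theta)\,\sigma_{\mathcal V}(S).$$
Let $\lambda=\min_{u\in S}\sigma_{\mathcal V}(u)/\sigma_{\mathcal N}(u)$. The two inequalities imply $\lambda\,\theta\,\sigma_{\mathcal N}(S)\le\gamma(\theta)\,\sigma_{\mathcal V}(S)$. As $\theta\to0$, the quotient $\gamma(\theta)/\theta$ tends to $\frac{\mathrm e}{\mathrm e-1}(1+\sqrt k/2)$. This proves the upper bound.

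In Example 1, every leaf has inverse ratio greater than $1/(2\sqrt k)$, while $S$ has inverse ratio at most $1/k$. So the factor must exceed $\sqrt k/2$.

In any network, the node $u\in S$ with the largest $\sigma_{\mathcal N}(u)$ satisfies $\sigma_{\mathcal N}(u)\ge\sigma_{\mathcal N}(S)/k$ and $\sigma_{\mathcal V}(u)\le\sigma_{\mathcal V}(S)$. This gives the factor $k$. It is attained by a star whose edges point to a vulnerable center and have probability 1. □

## 6. The *MBS* algorithm for maximizing *ASR*

Because of smoothing, a good single seed need not have a large *ASR*. We therefore work with the two lower bounds of Section 3.

**Quality of the bound functions.** Either bound can be far below *ASR* on a given set. Their maxima, however, can be compared with OPT.

**Lemma 4.** *In an undirected network, some $T\subseteq S^*$ has $ASR^{\mathbf D}(T,c)\ge\theta_k\cdot\mathrm{OPT}$.*

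**Proof.** This is trivial if $S^*=\varnothing$. Otherwise, apply Theorem 2 to $S^*$ with $\theta=\theta_k$. It gives
$$\mathbb E[\sigma_{\mathcal N}(R)+c]\ \ge\ \theta_k(\sigma_{\mathcal N}(S^*)+c)\ =\ \theta_k\,\mathrm{OPT}\,(\sigma_{\mathcal V}(S^*)+c)\ \ge\ \theta_k\,\mathrm{OPT}\cdot\mathbb E\Big[\sum_{u\in R}\sigma_{\mathcal V}(u)+c\Big].$$
Some outcome $T$ of $R$ satisfies the corresponding inequality without expectations. □

By Example 1, Lemma 4 is tight up to a constant factor.

**Lemma 5.** *In an undirected network, some $T\subseteq\mathcal N$, possibly of size greater than $k$, has $ASR^{\mathbf N}(T,c)\ge\mathrm{OPT}/H_n$.*

**Proof.** We may again assume $S^*\ne\varnothing$. Order $\mathcal N$ as $u_1,\dots,u_n$ so that the numbers $\pi_j=P_{S^*}(u_j)$ are non-increasing. Then $\pi_1=1$.

Let $T_j=\{u_1,\dots,u_j\}$. Inequality (1), with the deterministic seed-set $S^*$ and $A=T_j$, gives $\pi_jP_{T_j}(v)\le P_{S^*}(v)$ for every $v$. Let $M$ be the maximum of $ASR^{\mathbf N}$ over all subsets of $\mathcal N$. Then
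$$\pi_j\,(j+c)\ \le\ M\,\pi_j\,(\sigma_{\mathcal V}(T_j)+c)\ \le\ M\,(\sigma_{\mathcal V}(S^*)+c).$$
Divide by $j$ and sum over $j$. The left sides add up to at least $\sum_j\pi_j+c\pi_1=\sigma_{\mathcal N}(S^*)+c$. Hence $\mathrm{OPT}\le H_nM$. □

***MBS* algorithm.** The algorithm has three phases. Phase I replaces the spreads by their averages over sampled live graphs; hats denote quantities computed from these averages. Phase II optimizes both bound functions by trying a geometric sequence of target values $\rho$. Phase III selects the best candidate.

> **Algorithm:** *MBS* (Modular Bound Search)
>
> **Input:** undirected network $G$, sets $\mathcal N,\mathcal V$, parameters $k,c$, failure probability $\xi$
>
> **Output:** $S\subseteq\mathcal N$ with $|S|\le k$
>
> *Phase I*
>
> 1. Set $\delta=1/100$ and $L=\lceil(k|V|/(\delta c))^2\,(n+2+\ln(1/\xi))\rceil$.
> 2. Sample $L$ independent live graphs. Let $\hat\sigma_{\mathcal N},\hat\sigma_{\mathcal V}$ be the average spreads over them.
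>
> *Phase II*
>
> 3. Set $\mathcal C=\{\varnothing\}$.
> 4. For each $\rho=(1+\delta)^j\le(n+c)/c$, where $j=0,1,2,\dots$:
>    - (a) Run Distorted Greedy with $g=\hat\sigma_{\mathcal N}$ and $\ell(T)=\rho\sum_{u\in T}\hat\sigma_{\mathcal V}(u)$. Add the result to $\mathcal C$.
>    - (b) Find $X\subseteq\mathcal N$ minimizing $\rho\,\hat\sigma_{\mathcal V}(X)-|X|$. Add any subset of $X$ of size $\min\{k,|X|\}$ to $\mathcal C$.
>
> *Phase III*
>
> 5. Return a set $S\in\mathcal C$ with the largest $\widehat{ASR}(S,c)$.

**Theorem 4.** *On undirected networks, MBS runs in time polynomial in the input size, $1/c$ and $\log(1/\xi)$. With probability at least $1-\xi$, its output satisfies*
$$ASR(S,c)\ \ge\ \frac{\mathrm{OPT}}{\min\{\,2\sqrt k+4,\ \ 1.06\,nH_n/k\,\}} .$$
*In particular, the approximation factor is $O((n\log n)^{1/3})$ for every $k$.*

**Proof.** The sampled spreads are monotone submodular and can be evaluated exactly. The running time therefore follows from Section 2.3. The sampled versions of both bound functions are lower bounds on $\widehat{ASR}$.

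*Sampling error.* By Hoeffding's inequality and a union bound, with probability at least $1-\xi$ both spreads of all $2^n$ seed-sets are estimated within $\delta c/k$. Assume that this happens, and let $\mu=(1+\delta)/(1-\delta)$. All numerators and denominators are at least $c$. So $ASR$ and $ASR^{\mathbf N}$ are estimated within a factor $\mu$ on all sets, and so is $ASR^{\mathbf D}$ on sets of size at most $k$. We will use $(1+\delta)\mu^2<1.052$.

*The first bound.* Let $O$ be the set from Lemma 4, and put $\tau=(1-1/\mathrm e)\,\widehat{ASR}{}^{\mathbf D}(O,c)$. If $\tau<1$, then the candidate $\varnothing$ has value $1>\tau$. Otherwise, Step 4 tries some $\rho$ with $\tau/(1+\delta)\le\rho\le\tau$. By (2), the set $T$ found in Step 4(a) satisfies
$$\hat\sigma_{\mathcal N}(T)+c-\rho\Big(\sum_{u\in T}\hat\sigma_{\mathcal V}(u)+c\Big)\ \ge\ \Big(1-\frac1{\mathrm e}\Big)(\hat\sigma_{\mathcal N}(O)+c)-\rho\Big(\sum_{u\in O}\hat\sigma_{\mathcal V}(u)+c\Big)\ \ge\ 0 .$$
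Hence $\widehat{ASR}(T,c)\ge\rho$. In both cases,
$$ASR(S,c)\ \ge\ \frac{\tau}{(1+\delta)\mu}\ \ge\ \frac{1-1/\mathrm e}{(1+\delta)\mu^2}\,\theta_k\,\mathrm{OPT}\ \ge\ \frac35\,\theta_k\,\mathrm{OPT}\ =\ \frac{\mathrm{OPT}}{2\sqrt k+4}.$$

*The second bound.* Let $\tau'\ge1$ be the maximum of $\widehat{ASR}{}^{\mathbf N}$ over all subsets of $\mathcal N$. Lemma 5 gives $\tau'\ge\mathrm{OPT}/(\mu H_n)$. Step 4 tries some $\rho$ with $\tau'/(1+\delta)\le\rho\le\tau'$. For this $\rho$, the minimizer $X$ in Step 4(b) satisfies $|X|+c\ge\rho\,(\hat\sigma_{\mathcal V}(X)+c)$.

The retained subset $X'$ has $|X'|+c\ge(k/n)(|X|+c)$ and $\hat\sigma_{\mathcal V}(X')\le\hat\sigma_{\mathcal V}(X)$. Thus $\widehat{ASR}(X',c)\ge\rho k/n$, and
$$ASR(S,c)\ \ge\ \frac{k\cdot\mathrm{OPT}}{(1+\delta)\mu^2\,nH_n}\ \ge\ \frac{k\cdot\mathrm{OPT}}{1.06\,nH_n}.$$

The last assertion follows from $\min\{A,B\}\le(A^2B)^{1/3}$. □

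## 7. Hardness of approximation

We use the Hypergraph Dense versus Random conjecture of Chlamtáč, Dinitz and Makarychev [9, Conjecture 1.5]. Algorithms in this section may be randomized, and an approximation algorithm must succeed with probability at least $2/3$.

**Conjecture 1 ([9]).** *Fix an integer $r$ and constants $0<\beta<\alpha<r-1$, and let $h=h(\nu)$ satisfy $h^{1+\beta}\le\nu^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $\nu$ vertices.*

- Random: *each hyperedge is present independently with probability $\nu^{\alpha-(r-1)}$.*
- Dense: *the hypergraph is chosen adversarially, and some $h$ vertices induce average degree at least $h^\beta$.*

We need it only when $h$ is a fixed positive power of $\nu$, up to rounding. Put $m=\lfloor h^{1+\beta}/r\rfloor$. In the dense case, some $h$ vertices contain $m$ hyperedges. In the random case, the probability that some $w$ vertices contain $w$ hyperedges is at most
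$$\binom\nu w\binom{w^r}w\nu^{(\alpha-r+1)w}\ \le\ \big(\mathrm e^2\,\nu^\alpha\,(w/\nu)^{r-2}\big)^w.\tag{6}$$

Our reduction replaces each hyperedge by many weakly attached copies. Together, the copies are likely to activate each vertex of the hyperedge, but little influence passes through them from one vertex to another.

**Theorem 5.** *Assume Conjecture 1, and fix $c>0$ and $0<\varepsilon<1/6$. On undirected networks, ASR-MAX has no polynomial-time $k^{1/4-\varepsilon}$-approximation and no polynomial-time $n^{1/6-\varepsilon}$-approximation. This holds even for bipartite networks in which all edges have the same probability.*

**Proof.** Take $\alpha=1$, $\beta=1-2\varepsilon$, $h=\lfloor\sqrt\nu\rfloor$ and an integer $r\ge2+2/\varepsilon$. Then $rm\le h^{1+\beta}\le\nu^{1-\varepsilon}$.

In the random case, the expected degree of a vertex is at most $\nu/2$, so with high probability all degrees are at most $\nu$. If some degree exceeds $\nu$, we answer "dense". If there are fewer than $m$ hyperedges, we answer "random". Otherwise we build a network.

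Let $t=2r\nu$. The vulnerable nodes are the $\nu$ vertices. For each hyperedge we create $t$ non-vulnerable *copies*. Each copy is joined to the $r$ vertices of its hyperedge by edges of probability $1/t$. Put $k=tm$. For large $\nu$, we have $k\le\nu^2$ and $n\le2\nu^3$.

*Dense case.* Let $S$ consist of all copies of $m$ hyperedges inside a set $U$ of $h$ vertices. Then $\sigma_{\mathcal N}(S)\ge k$, and every activated vulnerable node is connected to $U$ by a live path. The expected number of live simple paths of length $2j$ from a given vertex is at most $(\nu t\cdot r/t^2)^j=2^{-j}$. Hence $\sigma_{\mathcal V}(S)\le2h$, and
$$\mathrm{OPT}\ \ge\ \frac{tm}{2h+c}\ =\ \Omega(t\,\nu^{1/2-\varepsilon}).$$

*Random case.* For $1\le w\le\nu^{1-\varepsilon}$, the bound (6) is at most $(\mathrm e^2/\nu)^w$. So, with high probability, every set of $w\le\nu^{1-\varepsilon}$ vertices contains at most $w$ hyperedges.

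Let $S$ be any feasible seed-set, and let $d(v)$ be the number of seeds adjacent to a vertex $v$. Then
$$P_S(v)\ \ge\ 1-(1-1/t)^{d(v)}\ \ge\ \frac{\min\{t,d(v)\}}{2t}.$$
The set $W=\{v\in\mathcal V:d(v)\ge t\}$ has size at most $rk/t\le\nu^{1-\varepsilon}$. Thus at most $t|W|$ seeds have all their neighbors in $W$. The remaining seeds number at most $\sum_{v\in\mathcal V\setminus W}d(v)$. It follows that
$$|S|\ \le\ \sum_{v\in\mathcal V}\min\{t,d(v)\}\ \le\ 2t\,\sigma_{\mathcal V}(S).$$

A non-vulnerable node outside $S$ can be activated only by a vulnerable node. Each active vulnerable node makes at most $\nu t$ attempts, each with success probability $1/t$. Therefore $\sigma_{\mathcal N}(S)\le|S|+\nu\,\sigma_{\mathcal V}(S)\le3t\,\sigma_{\mathcal V}(S)$, and so $\mathrm{OPT}\le3t$.

*Distinguishing the cases.* The optima differ by a factor $\Omega(\nu^{1/2-\varepsilon})$, whereas $k^{1/4-\varepsilon}$ and $n^{1/6-\varepsilon}$ are both $O(\nu^{1/2-2\varepsilon})$. Run the assumed algorithm $\nu$ times, and estimate the *ASR* of each output within a factor 2 by sampling. Answer "dense" if and only if some estimate exceeds $6t$. This is correct with high probability, contradicting Conjecture 1. □

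For comparison, we record the directed case. It is the Minimum $k$-Union reduction of [9] with different parameters.

**Proposition 1.** *Assume Conjecture 1, and fix $c>0$ and $0<\varepsilon<1$. On directed networks, ASR-MAX has no polynomial-time $k^{1-\varepsilon}$-approximation.*

**Proof.** Take $\beta=2/\varepsilon$, $\alpha=\beta+1$, an integer $r\ge2\alpha+4$, $h=\lfloor\nu^{1/(2+2\beta)}\rfloor$ and $k=m$. The vertices are vulnerable. Each hyperedge is one non-vulnerable node, with edges of probability 1 directed to its vertices.

In the dense case, $\mathrm{OPT}\ge k/(h+c)=\Omega(k^{1-\varepsilon/2})$. In the random case, (6) shows that with high probability every set of $w\le\sqrt\nu$ vertices contains at most $w$ hyperedges. A feasible $S$ activates at most $rk\le\sqrt\nu$ vertices, so $\sigma_{\mathcal V}(S)\ge|S|=\sigma_{\mathcal N}(S)$ and $\mathrm{OPT}\le1$. A $k^{1-\varepsilon}$-approximation would distinguish the two cases. □

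## 8. Related work

Chen et al. [1] introduced *ASR*-MAX for general networks. Their *SAS* algorithm is stated to achieve, in expectation, a fraction $(1-1/\mathrm e)(\sigma_{\mathcal V}(S^*)+c)/(|\mathcal V|+c)$ of the optimum. That guarantee is stronger than ours when there are few vulnerable nodes, or when the optimum reaches many of them. Ours requires symmetry but does not depend on $|\mathcal V|$. The function $ASR^{\mathbf D}$ appears in [1] inside a heuristic. Lemma 4 bounds the loss of this function; we make no claim about the heuristic itself.

Sigalas et al. [18] study a deterministic one-step version of the problem, and achieve an $\Omega(k/n)$ fraction of the optimum on graphs of bounded degree. They first solve the problem without a budget and then discard seeds. Step 4(b) follows the same plan.

For general ratios of submodular functions, Bai et al. [3] and Perrault et al. [17] give guarantees that depend on curvature, and [3] gives the unconstrained factor $O(\sqrt n\log n)$. Turning a ratio into a sequence of differences, as in Phase II, is classical; see [17] for the approximate version. Minimum $k$-Union [9] and Red-Blue Set Cover [19] are related problems with one-way coverage. For $m$ sets, they admit factors $O(m^{1/4+\varepsilon})$ and $\tilde O(m^{1/3})$, respectively. Khanna and Lucier [20] showed that symmetry also helps ordinary influence maximization, where it improves the greedy guarantee by a constant.

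Our proofs draw on several ideas from percolation. Theorem 1 is essential to our proofs of the first inequality in (4) and of Lemma 5. For 0/1 weights, Hutchcroft's theorem [14] already bounds the conditional weight of a cluster by a constant times the typical largest cluster weight. Gladkov [15] proves related three-point inequalities by exploring clusters. Lemma 2 handles arbitrary weights and gives the constant $\mathrm e/(\mathrm e-1)$. Comparing hitting probabilities with energy-minimizing measures is a classical method [16], and the extra node used to derive (1) is the usual ghost vertex.

## 9. Concluding remarks

In undirected networks, the largest advantage of $k$ seeds over the best one among them is of order $\sqrt k$, and a star comes within a constant factor of it. The same thinning argument yields a $(2\sqrt k+4)$-approximation for *ASR*-MAX on these networks.

Two gaps remain. The leading constant in Theorem 3 lies between $1/2$ and $\mathrm e/(2(\mathrm e-1))<0.8$. Under Conjecture 1, the best approximation exponent in $k$ lies between $1/4$ and $1/2$. Example 1 shows that improving the exponent requires more than a comparison of OPT with the maximum of $ASR^{\mathbf D}$.

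The upper bounds also depend on the model. The probabilities $1/\text{in-degree}$ used in the experiments of [1] are generally not symmetric, even on an undirected graph, so our upper bounds do not cover them. The square-root law fails if an active node may decline to pass on influence altogether. In a star with edges of probability 1, whose vulnerable center forwards with probability $1/k$, the $k$ leaves have an advantage greater than $k/2$.
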